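# A Sharp Moment Threshold for Local Generalized Method of Moments Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewbel's conditions for local GMM, which include $\eta>2$ moments, are imposed at one value of a $d$ dimensional covariate and at one parameter value at a time. We show that under these conditions, with a continuous covariate density and a full rank Jacobian, local GMM can be inconsistent, although another estimator is always consistent. We then find the exact moment of the second derivative envelope needed to obtain a rate. Its order is $d/2$ for $d\ge2$, $(3\eta-1)/(4\eta-2)$ for $d=1$, and $\eta/(2\eta-1)$ for ordinary GMM. At or above this order, an estimator that uses $\eta$ is asymptotically normal at rate $n^{-2/(d+4)}$ with the usual GMM variance. Below it, no estimator can guarantee any rate of convergence.

JEL Codes: C13, C14. Keywords: Local GMM, Conditional Moments, Dominance Conditions, Lower Bounds.

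Let $W_1,\dots,W_n$ be independent copies of a random vector $W$ that contains a $d$ dimensional covariate $Z$, and let $g$ be a known vector valued function. We wish to estimate, at a given point $z$, the solution $q_0=q_0(z)$ of

$$E[g(q_0,W)\mid Z=z]=0. \tag{1}$$

Without the covariate, this is the setting of Hansen's (1982) Generalized Method of Moments (GMM). Given a kernel $K$, a bandwidth $b$, and a weight matrix $\Omega_n$, the local GMM estimator of Lewbel (2006) minimizes

$$S_n(q)^T\Omega_nS_n(q),\qquad S_n(q)=\frac1{nb^d}\sum_{i=1}^n g(q,W_i)K\Big(\frac{z-Z_i}{b}\Big) \tag{2}$$

over a compact set $\Theta$. Related kernel estimators appear in Carroll, Ruppert, and Welsh (1998), Gozalo and Linton (2000), and Bravo (2026).

Limit theory for such estimators usually controls $g$ uniformly in $q$. Newey and McFadden (1994, Theorems 2.6 and 3.4) assume integrable envelopes for $g$ and, near $q_0$, for its derivative. Pakes and Pollard (1989) place uniform conditions on the sample moments. Bravo (2026), who also allows dependence and misspecification, requires more than two conditional moments of the envelopes of $g$ and its first two derivatives. Lewbel's conditions involve no envelope. They ask that $g$ be twice differentiable in $q$ and that (1) have a unique solution. For each fixed $q$ they also ask for $\eta>2$ conditional moments of $g$, two conditional moments of its derivative, and smoothness of conditional moments at $z$.

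This paper determines how far conditions of this kind can be taken. Suppose we add a rank condition, continuity of the density of $Z$, and $EH^\gamma<\infty$, where $H=\sup_q|\partial^2g(q,W)/\partial q^2|$. Then everything depends on whether $\gamma$ reaches

$$\frac{\eta}{2\eta-1}\ \ \text{for } d=0,\qquad \frac{3\eta-1}{4\eta-2}\ \ \text{for } d=1,\qquad \frac d2\ \ \text{for } d\ge2, \tag{3}$$

where $d=0$ stands for ordinary GMM. If it does, a new estimator has the usual normal limit at the optimal kernel rate (Theorem 1). If it does not, that estimator is still consistent, but no estimator can guarantee any rate, however slow (Theorem 2). For $d\ge1$, the estimator (2) can be inconsistent even when $H$ has all moments (Theorem 3). Consistency itself needs only $\eta>1$, and this too is sharp (Theorem 4).

One application is the Euler equation with $g(q,W)=X^{-q}Y$, where $X$ is consumption growth and $Y$ is a vector of excess returns. With power law tails, $g$ may have $\eta$ moments near the true risk aversion and no mean at other values in $\Theta$. Toda and Walsh (2017) show that fat tails produce spurious GMM estimates in related models. The estimator given here needs no moments at those other values.

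Several of the tools are borrowed. Dembo and Peres (1994) found the distinction between one moment and more than one in the problem of testing hypotheses about a mean. Comparing many bandwidths goes back to Lepski (1990), trimming GMM moments is studied by Hill and Renault (2010), and the final Newton step is the device of Le Cam (1956). The examples follow the traditions of Bahadur (1958) on inconsistent likelihood estimators, and of Devroye (1982) and Ritov and Bickel (1990) on arbitrarily slow convergence. To my knowledge, the thresholds (3) and the estimator that attains them are new, including for ordinary GMM.

To see informally where (3) comes from, begin with a discrete $Z$. At a mass point, (1) is an ordinary GMM problem for $g(q,W)I(Z=z)$, where $I$ is the indicator function. Put $\rho=\eta/(\eta-1)$. Suppose two parameter values a distance $\delta$ apart both appear to solve (1), and that $g$ has a bounded $\eta$th moment at both. The linear change in the mean of $g$, which is of order $\delta$, must then be cancelled by curvature on some event of probability $\pi$. On that event $g$ moves by $\delta/\pi$. The moment bound forces $\pi\gtrsim\delta^\rho$, and the second derivative is of order $1/(\pi\delta)$, which contributes $\pi^{1-\gamma}\delta^{-\gamma}$ to $EH^\gamma$. With a continuous $Z$ and twice differentiable conditional means, the cancellation can be confined to $|Z-z|\lesssim\delta^{1/2}$, which multiplies this contribution by $\delta^{d/2}$. Some admissible $\pi$ makes the contribution vanish as $\delta\to0$ exactly when $\gamma$ is below (3).

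Turning to the formal statements, let $|\cdot|$ be the Euclidean norm of a vector or of the entries of a matrix. Let $f$ be the density of $Z$, and write $g(q)=g(q,W)$ and $G(q)=\partial g(q,W)/\partial q^T$. Define

$$\begin{aligned}
m(q,u)&=E[g(q)\mid Z=u]f(u),\\
R(u)&=E[G(q_0)\mid Z=u]f(u),\\
V(u)&=E[g(q_0)g(q_0)^T\mid Z=u]f(u),
\end{aligned}$$

and put $R=R(z)$ and $V=V(z)$. The kernel $K$ is bounded and symmetric, vanishes outside the unit ball, and integrates to one. For a function $\phi$ of $W$, let

$$E_h\phi=h^{-d}E[\phi(W)I(|Z-z|\le h)],$$

and let $\widehat E_h\phi$ be its sample analog. Let $\widehat E_K\phi$ be the kernel average used in (2), so that $S_n(q)=\widehat E_Kg(q)$. When $d=0$ there is no conditioning, and $f$, $K$, $\int K^2$, and the indicator in $E_h$ all equal one. The constant $\eta$ is known, and $\eta>2$ except in Theorem 4.

**Assumption A1.** The density $f$ is positive and continuous at $z$. The set $\Theta\subset\mathbb R^p$ is compact. The function $g(q,w)$ is measurable in $w$ and continuously differentiable in $q$ on an open set containing $\Theta$. The value $q_0$ is the unique $q\in\Theta$ for which $E_h|g(q)|^\eta=O(1)$ and $E_hg(q)\to0$ as $h\to0$ through the powers of $1/2$.

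**Assumption A2.** (a) $E[|g(q_0)|^\eta+|G(q_0)|^2\mid Z=u]$ is bounded for $u$ near $z$, and $m(q_0,\cdot)$ is twice differentiable at $z$. (b) $R(u)$ and $V(u)$ are continuous at $z$, and $R$ has rank $p$.

Apart from the rank condition and continuity of $f$, these follow from Lewbel's assumptions, read with $q$ held fixed as the conditioning value varies. They require no moments at any $q\ne q_0$. For the remaining assumption, let $\gamma>0$ and $0\le\kappa\le d$, and for small $t$ define

$$\Delta(t)=\sup_{|q-q_0|\le t}|G(q)-G(q_0)|.$$

**Assumption A3$(\gamma,\kappa)$.** There are a constant $t_0>0$ and a finite random variable $H=H(W)$ such that $\Delta(t)\le Ht$ for $t\le t_0$, and

$$\lim_{t\to\infty}\ \limsup_{h\to0}\ h^\kappa E_h[H^\gamma I(H>t)]=0.$$

The leading choice of $H$ is the second derivative envelope. The unconditional requirement $EH^\gamma<\infty$ gives A3 with $\kappa=d$. Uniform integrability of $H^\gamma$ given $Z=u$, for $u$ near $z$, gives it with $\kappa=0$. Define

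$$\gamma^*(\kappa)=\max\Big\{\frac\kappa2,\ \frac{\kappa(\eta-1)+2\eta}{4\eta-2}\Big\}.$$

Then (3) is $\gamma^*(d)$, and

$$\gamma\ge\gamma^*(\kappa)\iff \frac\kappa2+a(1-\gamma)\le\gamma\ \text{ for both } a=0 \text{ and } a=\rho. \tag{4}$$

The estimator first looks for a parameter value that satisfies a sample version of Assumption A2(a) at all small bandwidths at once. Let $\nu=nb^d$, let $[x]_t=x\min(1,t/|x|)$ denote clipping at norm $t$, and put

$$\bar g(q)=[g(q)]_{\nu^{1/\eta}},\qquad \bar G(q)=[G(q)]_{\nu^{1/2}},\qquad \xi(q)=|\bar g(q)|^\eta+|\bar G(q)|^2.$$

Let $\mathcal B_n$ consist of those numbers $1,\frac12,\frac14,\dots$ that are at least $b$. For each positive integer $M$ define

$$\Theta_n(M)=\big\{q\in\Theta:\ h^{-2}|\widehat E_h\bar g(q)|+\widehat E_h\xi(q)\le M\ \text{ for all } h\in\mathcal B_n \text{ with } h\le1/M\big\}.$$

These sets are compact, increase with $M$, and equal $\Theta$ once $M>1/b$. Let $\widetilde q$ be the lexicographically smallest point of the first one that is nonempty. Put $\widehat R=\widehat E_K\bar G(\widetilde q)$ and $\widehat V=\widehat E_K[\bar g(\widetilde q)\bar g(\widetilde q)^T]$. The proposed estimator is

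$$\widehat q=\widetilde q-(\widehat R^T\Omega_n\widehat R)^{-1}\widehat R^T\Omega_n\,\widehat E_K\bar g(\widetilde q), \tag{5}$$

with a generalized inverse if needed. It does not use $\gamma$, $\kappa$, or $H$. Throughout, $\Omega_n$ is symmetric and converges in probability to a positive definite $\Omega$.

**THEOREM 1:** Let Assumptions A1 and A2 hold with $\eta>2$, and let $nb^{d+4}\to c^2$ for some $c\in(0,\infty)$. Then $\widetilde q\to^pq_0$. Suppose also that A3$(\gamma,\kappa)$ holds with $\gamma\ge\gamma^*(\kappa)$, or more generally that

$$\lim_{h\to0}E_h\min\{\Delta(Lh^2),\,h^{-2\rho}\}=0\quad\text{for every }L>0. \tag{6}$$

Then $\widehat R\to^pR$, $\widehat V\to^pV$, and

$$(nb^d)^{1/2}(\widehat q-q_0)\to^dN\Big(-c\,\Gamma B,\ \ \Gamma V\Gamma^T\int K^2\Big),$$

where

$$\Gamma=(R^T\Omega R)^{-1}R^T\Omega,\qquad B=\frac12\sum_{j,l=1}^d\frac{\partial^2m(q_0,z)}{\partial u_j\partial u_l}\int u_ju_lK(u)\,du.$$

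When $V$ is nonsingular, the choice $\Omega_n=\widehat V^{-1}$ gives the two step variance $(R^TV^{-1}R)^{-1}\int K^2$. This is Lewbel's formula, after correcting his normalization $nb$ to $nb^d$ and removing a factor of $f(z)$ from his $V$. A kernel whose second moments vanish makes $B=0$. The rate is $n^{-2/(d+4)}$, which is already the minimax rate for nonparametric regression (Stone 1980).

For ordinary GMM, an integrable envelope for $G$ near $q_0$ implies (6) by dominated convergence. Under A1 and A2, Theorem 1 therefore dispenses with the usual global envelope for $g$. It also allows the envelope for $G$ to be replaced by a moment of $H$ of order $\eta/(2\eta-1)$, which lies between $1/2$ and $2/3$.

The next two theorems concern problems that look as well behaved as possible at each fixed $q$. Call a problem *regular* if $\Theta=[-1,1]$, $Z$ is uniform on $[-1,1]^d$, $z=0$, $g$ is infinitely differentiable in $q$, and the following two conditions hold.

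(R1) For each $q\in\Theta$ there is a neighborhood of $u=0$ on which $m(q,u)$ is twice continuously differentiable, and on which the conditional means of $|g(q)|^\eta$, $g(q)g(q)^T$, $G(q)$, and $G(q)G(q)^T$ given $Z=u$ are finite and continuous.

(R2) The function $m(\cdot,0)$ is infinitely differentiable and has a unique zero $q_0$, which is interior to $\Theta$. At every $q$ its derivative is nonzero and equals $E[G(q)\mid Z=0]f(0)$. The matrix $V$ is nonsingular.

A regular problem satisfies all of Lewbel's conditions on the model, as well as A1 and A2. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

**THEOREM 2:** Let $\eta>2$, $0\le\kappa\le d$, and $0<\gamma<\gamma^*(\kappa)$. Let $W=(Z,Y,X_1,\dots,X_6)$ and

$$g(q,W)=q+Y+X_1\chi(X_2q+X_3)+X_4\chi(X_5q+X_6). \tag{7}$$

For every positive sequence $r_n\to0$ and every sequence of estimators $T_n$, there is a distribution $P$, not depending on $n$, such that the problem is regular, $H=\sup_q|\partial^2g/\partial q^2|$ satisfies both A3$(\gamma,\kappa)$ and $EH^\gamma<\infty$, and

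$$\limsup_{n\to\infty}P(|T_n-q_0|>r_n)\ge\tfrac12.$$

If $\kappa=0$, then $Z$ can be taken independent of the rest of $W$. If $\gamma<\kappa/2$, then $P$ can be chosen so that $\sup_{q\in\Theta}|g(q)|$ is bounded and $\sup_{q\in\Theta}|G(q)|$ has moments of every order.

Theorems 1 and 2 leave no range of $\gamma$ with intermediate rates. The last sentence of Theorem 2 also shows a difference between local and ordinary GMM. Once $d\ge1$, unconditional envelope moments for $g$ and $G$, of however high an order, do not secure any rate.

The dependence on $d$ concerns estimation at a prescribed point. If a single envelope with $EH^\gamma<\infty$ serves for all parameter values, the Lebesgue differentiation theorem gives A3$(\gamma,0)$ at almost every $z$. So $\gamma\ge\eta/(2\eta-1)$ suffices at almost every point where A1 and A2 hold, and the case $\kappa=0$ of Theorem 2 shows that this is sharp. As in Lewbel (2006), identification is imposed only at $z$. In the examples with $\kappa>0$ the moment equation has several roots at some nearby covariate values, and no claim is made about the threshold under conditions imposed on a whole neighborhood of $z$.

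**THEOREM 3:** There are regular problems with two moments and $m(q,0)=f(0)(q,0)^T$, so that $q_0=0$, with the following property. For any bandwidth with $nb^d\to\infty$ and $nb^{d+4}=O(1)$, every minimizer of (2) exceeds $1/2$ with probability tending to one. With $H=\sup_q|\partial^2g/\partial q^2|$, such a problem exists in each of these cases:

(a) $d\ge1$, $H$ has moments of every order, and A3$(\gamma,\kappa)$ holds for all $\gamma>0$ and $0<\kappa\le d$;

(b) $d\ge0$, $Z$ is independent of the rest of $W$, and A3$(\gamma,0)$ holds for all $0<\gamma<1$.

Theorem 1 of Lewbel (2006) therefore does not hold as stated. Its proof infers stochastic equicontinuity from a bound on the derivative of $S_n$ at each fixed $q$, where a bound uniform in $q$ is needed. The estimator (5) is asymptotically normal in both examples.

**THEOREM 4:** (a) Let Assumptions A1 and A2(a) hold with $1<\eta\le2$. If $b\to0$ and $\nu^{-1/\rho}=O(b^2)$, then $\widetilde q\to^pq_0$. (b) For $\eta=1$ there is a function $g$, infinitely differentiable in $q$, such that no estimator is consistent at every distribution satisfying A1 and A2(a).

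**PROOF OF THEOREM 1:** Note that $\nu b^4\to c^2$ and $1<\rho<2$. Let $b_*\in[b,2b)$ be the smallest element of $\mathcal B_n$. Constants $C$ do not depend on $n$ or $h$. Sums and maxima over $h$ run over the elements of $\mathcal B_n$ that are at most a small fixed $h_0$. We repeatedly use

$$E|(\widehat E_h-E_h)\phi|^2\le\frac{E_h|\phi|^2}{nh^d},\qquad |x-[x]_t|\le t^{1-s}|x|^s\quad(s\ge1). \tag{8}$$

*Step 1. The true value satisfies the constraints.* Assumptions A1 and A2(a) give $m(q_0,z)=0$. A Taylor expansion and the symmetry of the ball then give $|E_hg(q_0)|\le Ch^2$. Also $E_h\xi(q_0)\le C$, and by (8),

$$E_h|g(q_0)-\bar g(q_0)|\le C\nu^{-1/\rho}=o(b^2). \tag{9}$$

Since $\xi\le2\nu$, (8) further gives

$$\sum_hh^{-4}E|(\widehat E_h-E_h)\bar g(q_0)|^2\le\frac{C}{\nu b^4},\qquad \sum_hE|(\widehat E_h-E_h)\xi(q_0)|^2\le C\sum_h\Big(\frac bh\Big)^d. \tag{10}$$

The first sum is bounded, and so is the second when $d\ge1$. When $d=0$, $\widehat E_h\xi(q_0)$ does not depend on $h$, so only one term of the second sum is needed. Hence

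$$\max_h\{h^{-2}|\widehat E_h\bar g(q_0)|+\widehat E_h\xi(q_0)\}=O_p(1).$$

The events $\mathcal E_n(M)=\{q_0\in\Theta_n(M)\}$ therefore satisfy

$$\lim_{M\to\infty}\liminf_{n\to\infty}P(\mathcal E_n(M))=1. \tag{11}$$

On $\mathcal E_n(M)$ we also have $\widetilde q\in\Theta_n(M)$, because the sets are nested.

*Step 2. Consistency.* Sample means of bounded functions that are continuous in a parameter ranging over a compact set converge uniformly, almost surely, to a continuous limit (Jennrich 1969). Apply this to $\widehat E_h[g(q)]_t$ and $\widehat E_h|[g(q)]_t|^\eta$, for every power $h$ of $1/2$ and every positive integer $t$. Work on the probability one event where all these averages converge uniformly.

Fix $M$, and suppose that along a subsequence there are points $q_n\in\Theta_n(M)$ with $q_n\to q^*$. Fix $h\le1/M$ and $t$. For large $n$ we have $h\in\mathcal B_n$ and $[g]_t=[\bar g]_t$, so by (8),

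$$\widehat E_h|[g(q_n)]_t|^\eta\le M,\qquad|\widehat E_h[g(q_n)]_t|\le Mh^2+Mt^{1-\eta}.$$

Let $n\to\infty$ and then $t\to\infty$. Monotone convergence gives $E_h|g(q^*)|^\eta\le M$, and dominated convergence then gives $|E_hg(q^*)|\le Mh^2$. By A1, $q^*=q_0$. Since $\Theta$ is compact, $\Theta_n(M)$ eventually lies within any given neighborhood of $q_0$. With (11), this proves $\widetilde q\to^pq_0$.

*Step 3. Assumption A3 with $\gamma\ge\gamma^*(\kappa)$ implies (6).* It suffices to show that $E_h\min(h^2H,h^{-2\rho})\to0$. The part where $H\le t$ is at most $Cth^2$. For the rest we use (4). If $\gamma\le1$, then for $h\le1$,

$$\min(h^2H,h^{-2\rho})\le h^{2\gamma-2\rho(1-\gamma)}H^\gamma\le h^\kappa H^\gamma.$$

If $\gamma>1$, then Hölder's inequality and $2\gamma\ge\kappa$ give

$$E_h[h^2HI(H>t)]\le C\{h^\kappa E_h[H^\gamma I(H>t)]\}^{1/\gamma}.$$

In either case, let $h\to0$ and then $t\to\infty$.

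*Step 4. Linearization.* Assume (6). Fix $L$, and let $h$ be a random element of $\mathcal B_n$ with $h\to^p0$. We claim that on the event $|\widetilde q-q_0|\le Lh^2$,

$$\begin{aligned}
\widehat E_h|\bar g(\widetilde q)-\bar g(q_0)-\bar G(q_0)(\widetilde q-q_0)|&=o_p(h^2),\\
\widehat E_h|\bar G(\widetilde q)-\bar G(q_0)|&=o_p(1).
\end{aligned} \tag{12}$$

By (11), we may fix $M$ and work on $\mathcal E_n(M)\cap\{h\le1/M\}$. There $\widehat E_h\xi(q_0)$ and $\widehat E_h\xi(\widetilde q)$ are both at most $M$.

Put $U_h=\min\{\Delta(Lh^2),h^{-2\rho}\}$. For each nonrandom $h\le h_0$ we have $E_hU_h^2\le Ch^{-2\rho}$, so

$$\sum_hE|(\widehat E_h-E_h)U_h|^2\le Cb^{-2\rho}/\nu\to0.$$

Together with (6), this gives $\widehat E_hU_h=o_p(1)$ at the random $h$.

Let $D$ indicate the observations for which either $\Delta(Lh^2)>h^{-2\rho}$, or clipping changes one of $g(q_0)$, $g(\widetilde q)$, $G(q_0)$, $G(\widetilde q)$. In the first case $U_h=h^{-2\rho}$. In the second case $\xi(q_0)+\xi(\widetilde q)\ge\nu$. Since $1/\nu=O(b^4)$ and $h\ge b$,

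$$\widehat E_hD\le h^{2\rho}\widehat E_hU_h+2M/\nu=o_p(h^{2\rho}).$$

Where $D=0$, the two integrands in (12) are at most $Lh^2U_h$ and $U_h$ respectively. Where $D=1$, Hölder's inequality gives

$$\begin{aligned}
\widehat E_h[D(|\bar g(\widetilde q)|+|\bar g(q_0)|)]&\le2M^{1/\eta}(\widehat E_hD)^{1/\rho}=o_p(h^2),\\
\widehat E_h[D(|\bar G(\widetilde q)|+|\bar G(q_0)|)]&\le2M^{1/2}(\widehat E_hD)^{1/2}=o_p(1).
\end{aligned}$$

These bounds prove (12).

*Step 5. The rate of $\widetilde q$.* There are $O(\log\nu)$ bandwidths, so (8) gives

$$\max_h|\widehat E_h\bar G(q_0)-E_hG(q_0)|\to^p0.$$

As $h\to0$, $E_hG(q_0)$ tends to $R$ times the volume of the unit ball, which is one when $d=0$. Let $\sigma>0$ be the smallest singular value of this limit.

Fix $M$, and put $L_0=3M/\sigma$ and $\delta=|\widetilde q-q_0|$. Let $h$ be the largest element of $\mathcal B_n$ with $L_0h^2\le\delta$, or $b_*$ if there is none. By Step 2, $h\to^p0$, and $\delta\le4L_0h^2$ with probability tending to one. On $\mathcal E_n(M)\cap\{\delta\ge L_0b_*^2,\ h\le1/M\}$, the definition of $\Theta_n(M)$ and (12) with $L=4L_0$ give

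$$2Mh^2\ge|\widehat E_h\{\bar g(\widetilde q)-\bar g(q_0)\}|\ge\sigma\delta-o_p(h^2)\ge3Mh^2-o_p(h^2).$$

The probability of this event must therefore tend to zero. By (11), $\widetilde q-q_0=O_p(b^2)$.

*Step 6. The limiting distribution.* For any $\phi$ we have $|\widehat E_K\phi|\le C\widehat E_{b_*}|\phi|$. Also $\widehat E_K\bar G(q_0)\to^pR$, since its mean tends to $R$ and its variance is $O(1/\nu)$. Step 5 and (12) with $h=b_*$ now give $\widehat R\to^pR$ and, using (9),

$$\widehat E_K\bar g(\widetilde q)=S_n(q_0)+\widehat R(\widetilde q-q_0)+o_p(b^2).$$

Substitution in (5) yields

$$\widehat q-q_0=-\{\Gamma+o_p(1)\}S_n(q_0)+o_p(b^2).$$

By A2, $ES_n(q_0)=b^2B+o(b^2)$ and $\nu\operatorname{Var}S_n(q_0)\to V\int K^2$. The Lyapunov sum of order $\eta$ for $\nu^{1/2}S_n(q_0)$ is $O(\nu^{1-\eta/2})$, which tends to zero. Hence $\nu^{1/2}S_n(q_0)\to^dN(cB,V\int K^2)$, and the stated limit follows.

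Finally, under $\widehat E_{b_*}$ the quantity $|\bar g(\widetilde q)-\bar g(q_0)|$ has first moment $o_p(1)$ and $\eta$th moment $O_p(1)$. Its second moment is therefore $o_p(1)$, and so $\widehat V=\widehat E_K[\bar g(q_0)\bar g(q_0)^T]+o_p(1)$. This last average has mean tending to $V$ and variance $O(\nu^{2/\eta-1})$. Thus $\widehat V\to^pV$. ∎

**PROOF OF THEOREM 2:** We write $q_0$ as a series with binary coefficients, and arrange that the $i$th coefficient is invisible at a sample size for which the rate $r_n$ would require knowing it.

*Step 1. Constants.* By (4), we can choose $a\in[0,\rho)$ and $\tau\in(0,\frac12)$ with

$$\lambda=\kappa\tau+a(1-\gamma)-\gamma>0.$$

Take $a=0$ if $\gamma<\kappa/2$. If $\kappa=0$, then necessarily $\gamma<1$ and $a>0$. Put $a'=\tau$ if $\kappa>0$, and $a'=a$ if $\kappa=0$. Let $c_0=1/(4\sup|\chi'|)$, which is at most $1/8$.

Start with $\delta_1=c_0/2$ and $n_0=1$. Given $\delta_i$, choose $n_i>n_{i-1}$ with $2r_{n_i}<\delta_i$. Then set

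$$\epsilon_i=\min\Big\{\delta_i^\tau,\ \frac1{in_i}\Big\},\qquad \delta_{i+1}=\min\Big\{\frac{\delta_i}8,\ c_02^{-(i+1)^2},\ \epsilon_i^{1/a'}\Big\}.$$

Because $\delta_i\le2^{-i^2}$,

$$\sum_iC^i\delta_i^s<\infty\quad\text{for all }C,s>0. \tag{13}$$

For $i\ge1$ let $\pi_i=4^{-i}\delta_i^a$, and define

$$\begin{array}{llll}
\alpha_i(u)=\chi(|u|/\delta_i^\tau),&\beta_i(u)=\chi(|u|/\epsilon_i),&\pi_{-i}=\pi_i&\text{if }\kappa>0,\\
\alpha_i(u)=1,&\beta_i(u)=1,&\pi_{-i}=\epsilon_i\pi_i&\text{if }\kappa=0.
\end{array}$$

*Step 2. The distributions.* For $\omega\in\{0,1\}^{\mathbb N}$ let $q_\omega=\sum_i\omega_i\delta_i$ and $s_i=\sum_{j<i}\omega_j\delta_j$. Define

$$\varphi_i(q)=\chi\big(2^i(q-s_i)\big),\qquad\psi_i(q)=\chi\Big(\frac{2(q-s_i-\delta_i)}{\delta_i}\Big).$$

These functions depend on $\omega$ only through $\omega_1,\dots,\omega_{i-1}$. Both vanish when $|q-q_\omega|>2^{1-i}$. Since $\sum_{j>i}\delta_j\le\delta_i/7$,

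$$\varphi_i=1\ \text{ and }\ \psi_i=\omega_i\ \text{ on a neighborhood of }q_\omega. \tag{14}$$

Let $Z$, $Y$, and $J$ be independent. Here $Z$ is uniform on $[-1,1]^d$, $Y$ is a fair random sign, and $P(J=\pm i)=\pi_{\pm i}$. These probabilities sum to at most $2/3$, and $J=0$ otherwise. Define $X=(X_1,\dots,X_6)$ as a function of $(\omega,Z,J)$ by reading off the coefficients that make (7) equal

$$g(q)=q+Y-\begin{cases}\pi_i^{-1}\delta_i\alpha_i(Z)\psi_i(q),&J=i>0,\\ \pi_{-i}^{-1}\delta_i\beta_i(Z)\{\omega_i\varphi_i(q)-\psi_i(q)\},&J=-i<0,\\ 0,&J=0.\end{cases}$$

Call an observation *active at level $i$* if $J=i$ and $\alpha_i(Z)\ne0$, or if $J=-i$ and $\beta_i(Z)\neq0$. Set $X=0$ for observations that are not active at any level. Let $P_\omega$ be the resulting law of $W$. Activity at level $i$ has probability at most $2\cdot4^{-i}\delta_i^{a'}$.

*Step 3. Regularity.* Near any $q\ne q_\omega$, only finitely many of the $\varphi_i$ and $\psi_i$ are nonzero, so (R1) holds at such $q$. At $q=q_\omega$, (14) gives $G(q_\omega)=1$ and

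$$g(q_\omega)=q_\omega+Y-\sum_{i\ge1}I(J=i)\,\omega_i\pi_i^{-1}\delta_i\alpha_i(Z).$$

Since $a<\rho$, (13) gives $\sum_{i\ge1}\pi_i^{1-\eta}\delta_i^\eta<\infty$. The conditional moments in (R1) are therefore finite, and they are continuous by dominated convergence. Also

$$m(q_\omega,u)=2^{-d}\Big\{q_\omega-\sum_i\omega_i\delta_i\alpha_i(u)\Big\}$$

is twice continuously differentiable near $0$, because $\sum_i\delta_i^{1-2\tau}<\infty$.

At $u=0$ we have $\alpha_i=\beta_i=1$, so the terms in $\psi_i$ cancel and

$$m(q,0)=2^{-d}\Big\{q-\sum_i\omega_i\delta_i\varphi_i(q)\Big\}.$$

This function is infinitely differentiable by (13), and it vanishes at $q_\omega$ by (14). The derivative of the expression in braces lies in $[\frac12,\frac32]$, since $\sup|\chi'|\sum_i2^i\delta_i\le\frac12$. So $q_0=q_\omega\in[0,1/14]$ is the unique zero. Differentiation under the expectation is valid at $q\ne q_\omega$ because the sums are locally finite. It is valid at $q_\omega$ because both sides equal $2^{-d}$. The independent sign $Y$ makes $V>0$. This proves (R2).

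*Step 4. The envelope.* We have $H=0$ for inactive observations, and $H\le C/(\pi_J\delta_i)$ for those active at level $i$. We claim that

$$\sup_{0<h\le1}h^\kappa E_h[H^\gamma I(|J|=i)]\le C\delta_i^{\kappa\tau}\pi_i^{1-\gamma}\delta_i^{-\gamma}=C4^{i(\gamma-1)}\delta_i^\lambda. \tag{15}$$

If $\kappa>0$, activity requires $|Z|\le\delta_i^\tau$, and (15) follows from $h^{\kappa-d}\min(h,\delta_i^\tau)^d\le\delta_i^{\kappa\tau}$. If $\kappa=0$, it follows from $\pi_{-i}^{1-\gamma}\le\pi_i^{1-\gamma}$.

The bounds (15) are summable by (13), and $H$ is bounded on $\{|J|\le i\}$ for each $i$. Hence A3$(\gamma,\kappa)$ holds. Taking $h=1$ gives $EH^\gamma<\infty$, since $H$ either vanishes for $|Z|>1$ or is independent of $Z$.

If $\gamma<\kappa/2$, then $\pi_{\pm i}=4^{-i}$. In that case $\sup_{\Theta}|g|\le2+\sup_i4^i\delta_i$. Also $\sup_\Theta|G|\le C4^i$ for observations active at level $i$, while $G=1$ for inactive ones. By (13), $\sup_\Theta|G|$ has all moments.

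*Step 5. Indistinguishability.* Let $\omega$ and $\omega'$ differ only in coordinate $i$, and generate both samples from the same draws of $(Z,Y,J)$. An observation can differ between the two samples only if it is active with $J=-i$, or active at a level above $i$. The first event has probability at most $\epsilon_i$. The second has probability at most $\delta_{i+1}^{a'}\le\epsilon_i$. Samples of size $n_i$ therefore coincide with probability at least $1-2/i$.

On the other hand, $|q_\omega-q_{\omega'}|=\delta_i>2r_{n_i}$. Writing $p_i(\omega)=P_\omega(|T_{n_i}-q_\omega|>r_{n_i})$, we obtain

$$p_i(\omega)+p_i(\omega')\ge1-2/i.$$

Averaging over independent fair bits $\omega_1,\omega_2,\dots$ gives $\int p_i\,d\omega\ge\frac12-\frac1i$. Fatou's lemma applied to $1-p_i$ gives $\int\limsup_ip_i\,d\omega\ge\frac12$. Some $\omega$ therefore has $\limsup_ip_i(\omega)\ge\frac12$, and we take $P=P_\omega$. ∎

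**PROOF OF THEOREM 3:** For $j\ge1$ let $\mathcal I_j=(\frac12+\frac1{j+3},\frac12+\frac1{j+2})$, with midpoint $t_j$. Let $\zeta_j$ be $\chi$ rescaled from $(-1,1)$ to $\mathcal I_j$, so that $|\zeta_j''|\le Cj^4$. Put $e_j=(-1)^j2^{-5j}$. Let $W=(Z,X,Y_1,Y_2)$ have independent components, with $Z$ uniform on $[-1,1]^d$, $X$ uniform on $(0,1)$, and $Y_1,Y_2$ standard normal. Define

$$g(q)=\binom{q+Y_1}{Y_2}-4\sum_jA_j\zeta_j(q)\binom{1}{e_j},$$

where

$$A_j=\begin{cases}I(2^{-4j}\le|Z|\le2^{-j})&\text{in case (a)},\\ 2^jI(X\le2^{-j})-4^jI(X\le4^{-j})&\text{in case (b)}.\end{cases}$$

For each value of $W$ only finitely many $A_j$ are nonzero, so $g$ is infinitely differentiable in $q$. Each $q$ lies in at most one $\mathcal I_j$, each $A_j$ is bounded, and $E[A_j\mid Z=u]=0$ for $u$ near $0$. The problem is therefore regular, with $m(q,0)=f(0)(q,0)^T$.

In case (a), $H\le C(1+|\log|Z||)^4$. So $H$ has all moments, and $h^\kappa E_hH^\gamma\to0$ for all $\gamma,\kappa>0$. In case (b), $H$ is independent of $Z$, and for $\gamma<1$,

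$$EH^\gamma\le C\sum_jj^{4\gamma}2^{-j(1-\gamma)}<\infty.$$

Let $j_n=\lceil\frac12\log_2(1/b)\rceil$ in case (a) and $j_n=\lceil\frac34\log_2\nu\rceil$ in case (b). For $j\in\{j_n,j_n+1\}$ we have

$$\widehat E_KA_j\to^pf(0),\qquad e_j=o(\nu^{-1/2}). \tag{16}$$

In case (a), this holds because $A_j=1$ on the kernel window outside a ball of radius $O(b^2)$, while $e_j=O(b^{5/2})$ and $\nu b^4=O(1)$. In case (b), the kernel average of the first term of $A_j$ has mean $f(0)$ and variance $O(2^j/\nu)\to0$. The second term vanishes for every observation in the window with probability $1-O(\nu4^{-j})\to1$, and $e_j=O(\nu^{-15/4})$.

Write $S_n=(S_1,S_2)^T$ and $y=\widehat E_KY_2$. With probability tending to one, the criterion (2) equals

$$v_1(S_1+v_2S_2)^2+v_3S_2^2,$$

where $v_1,v_3>0$ and $v_2=O_p(1)$ depend only on $\Omega_n$. For $q\le\frac12$ we have $S_2(q)=y$, so the criterion is at least $v_3y^2$ there.

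Choose $j\in\{j_n,j_n+1\}$ so that $e_j$ has the sign of $y$. Uniformly on the closure of $\mathcal I_j$,

$$S_1(q)+v_2S_2(q)=f(0)\{q-4\zeta_j(q)\}+o_p(1).$$

The leading term is at least $f(0)/2$ wherever $\zeta_j=0$, and is at most $-3f(0)$ at $t_j$. So with probability tending to one, the left side vanishes at some $q^*\in\mathcal I_j$ with $\zeta_j(q^*)>0$. At that point,

$$S_2(q^*)=y-4e_j\zeta_j(q^*)\widehat E_KA_j.$$

Now $\nu^{1/2}y$ has a nondegenerate normal limit. By (16), with probability tending to one, $S_2(q^*)$ lies strictly between $0$ and $y$. The criterion at $q^*$ is then below $v_3y^2$, so every minimizer exceeds $\frac12$. ∎

**PROOF OF THEOREM 4:** For (a), repeat Steps 1 and 2 of the proof of Theorem 1 with two changes. The bound in (9) is now $C\nu^{-1/\rho}=O(b^2)$. Since $E_h|\bar g(q_0)|^2\le C\nu^{2/\eta-1}$, the first sum in (10) is now at most $C\nu^{-2/\rho}b^{-4}=O(1)$. These bounds still give (11), and Step 2 uses only $\eta>1$.

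For (b), take $\Theta=[-1,1]$, and $\zeta_j$ and $t_j$ as above. Define

$$\mu_0(q)=\binom q0,\qquad\mu_j(q)=\binom{q-t_j\zeta_j(q)}{2^{-j}\{1-\zeta_j(q)\}}\quad(j\ge1).$$

Let $W=(Z,J,X)$, with $J$ a positive integer and $Z$ uniform and independent of $(J,X)$, and put

$$g(q,W)=\mu_0(q)+X\{\mu_J(q)-\mu_{J-1}(q)\}.$$

Given positive numbers $\epsilon_j$ with sum less than one, define $P_i$ for $1\le i\le\infty$ as follows. For each integer $1\le j\le i$, $(J,X)=(j,1/\epsilon_j)$ with probability $\epsilon_j$. Otherwise $(J,X)=(1,0)$.

For each $q$, $\sum_j|\mu_j(q)-\mu_{j-1}(q)|<\infty$, and at most two of these differences have a nonzero derivative. So under every $P_i$, $g(q)$ is integrable and $G(q)$ is bounded. For finite $i$ the mean of $g$ is $\mu_i$, whose only zero is $t_i>\frac12$. For $i=\infty$ the mean is $\mu_0$, whose only zero is $0$. Thus A1 and A2(a) hold with $\eta=1$.

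Suppose $T_n$ were consistent at all such distributions. Put $n_0=1$, and recursively set $\epsilon_i=2^{-i}/(4n_{i-1})$ and choose $n_i>n_{i-1}$ with $P_i(T_{n_i}>\frac14)\ge\frac34$. Samples of size $n_i$ from $P_i$ and $P_\infty$ are within total variation distance $n_i\sum_{j>i}\epsilon_j\le\frac14$. Hence $P_\infty(T_{n_i}>\frac14)\ge\frac12$ for every $i$, which contradicts consistency at $P_\infty$. ∎
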